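# The Optimal Correction for the Neural Network Estimator of the MMSE

Claude

*Autonomous unpublished manuscript*

***Abstract*—Diaz, Kairouz, Liao and Sankar showed that the training loss of a two-layer network with $k$ neurons on $n$ samples, minus a correction of order $k^{-1/2}+n^{-1/2}$, is a lower confidence bound for the minimum mean-square error (MMSE). We determine the smallest valid correction when the conditional expectation has total variation at most $V$, which is weaker than their assumption on the Barron constant. The answer is sharp up to universal constants in the correction and in the width, jointly in $k$, $n$, $V$ and the confidence level, with no restriction on the weights. It shows a phase transition: at fixed confidence, the correction is exactly zero beyond a critical width of order $\min\{n,(V^2n)^{1/3}\}+\sqrt n/\log n$. We also give explicit bounds, including one for additive Gaussian post-processing that has no unknown constants.**

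## I. Introduction

A lower bound for the MMSE in estimating a sensitive attribute $S$ from a released variable $T$ limits what any adversary can infer. Diaz, Kairouz, Liao and Sankar [1] obtained such a bound from the least empirical loss $\mathrm{mmse}_{k,n}$ of a two-layer network. Their main theorem states that, with probability at least $1-\delta$,

$$\mathrm{mmse}_{k,n}-\mathrm{mmse}(S|T)\le(2+B)^2\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{B^2}{k}+\frac{4B}{\sqrt k},\tag{1}$$

where $B$ is the Barron constant of the conditional expectation times the diameter of the support of $T$.

This bound was extended to $T\in\mathbb R^d$ in [2]. Welfert et al. [3] expressed the approximation error as a squared distance, which together with Barron's theorem [4] removes the last term of (1), and used Bernstein's inequality for the first term. Lower confidence bounds for the best risk in a general model class appear in [5], [6]. It is also classical that step functions, and hence sigmoidal networks, approximate functions of bounded variation at rate $1/k$ (see [7], [8]). Combining these facts gives a correction of order $k^{-2}+n^{-1/2}$.

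In this work we show that even this correction is not the right one, and we find the one that is. The missing effect is overfitting, which lowers the training loss of every distribution and eventually cancels both terms. With $\ell=\log(1/\delta)$, the optimal correction is

$$\Big[\min\Big\{\frac Vk,1\Big\}^2-\frac kn\Big]_++\Big[\sqrt{\frac\ell n}-\frac kn\log\Big(e+\frac nk\Big)\Big]_+,$$

up to universal factors multiplying this expression and $k$. An auditor who takes the width large enough therefore needs no correction, and asymptotically no estimate of the Barron constant.

The converse requires sharp control of overfitting by networks with unrestricted weights. The general VC bound $O(k^4)$ [9] is too large for this purpose, and the bound for lattice inputs [10] loses a logarithm and does not cover densities. We instead construct densities on which all such networks behave like step functions with $O(k)$ jumps, building on a dimension count of Sontag [11].

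Section II fixes the setting. Section III gives an explicit improvement of (1), and Section IV determines the optimal correction. Section V treats Gaussian post-processing, and Section VI concludes.

## II. Problem Setting and Preliminaries

### A. The MMSE and Its Neural Network Estimator

Let $S\in\{\pm1\}$, $T\in\mathbb R$ and $\eta(t)=\mathbb E[S|T=t]$. We write

$$m:=\mathrm{mmse}(S|T)=\mathbb E[(S-\eta(T))^2]=\mathbb E[1-\eta(T)^2].$$

Let $\mathcal H_k$ consist of the functions $h(t)=c_0+\sum_{j=1}^kc_j\tanh(a_jt+b_j)$ with arbitrary real parameters. For an i.i.d. sample $(S_i,T_i)_{i\le n}$, the estimator of [1] is

$$\mathrm{mmse}_{k,n}:=\inf_{h\in\mathcal H_k}\frac1n\sum_{i=1}^n(S_i-h(T_i))^2.$$

The *optimal correction* for a family $\mathcal Q$ of laws of $(S,T)$ is

$$\epsilon^*(\mathcal Q):=\inf\big\{\epsilon\ge0:\ \mathbb P(\mathrm{mmse}_{k,n}-m>\epsilon)\le\delta\text{ for every law in }\mathcal Q\big\}.$$

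Throughout, $\ell=\log(1/\delta)$, $[x]_+=\max\{x,0\}$, and $c,C$ are positive universal constants that may change between occurrences. We label the sample so that $T_1\le\dots\le T_n$, and put $\eta_i=\eta(T_i)$. We also put $W=(S-\eta(T))^2$, and write $\overline W$ for its sample mean.

### B. Total Variation and the Barron Constant

Let $\mathcal P(V)$ be the family of laws for which $T$ has no atoms and $\eta$ has a version $\mathbb R\to[-1,1]$ of total variation at most $V$.

The hypotheses of [1, Theorem 1] are that the conditional densities $f_\pm$ of $T$ are supported in a compact set $K$, and that $f_-/f_+$ extends smoothly to a neighborhood of $K$. Let $\mathcal B(B)$ be the family of such laws for which a smooth extension of $\eta$ satisfies $\mathrm{dia}(K)C_\eta\le B$, where

$$C_\eta=\frac1{\sqrt{2\pi}}\int|\omega||\hat\eta(\omega)|\,\mathrm d\omega.$$

Fourier inversion gives $|\eta'|\le C_\eta$. Clipping $\eta$ to $[-1,1]$ and extending it by constants outside the convex hull of $K$ shows that

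$$\mathcal B(B)\subset\mathcal P(B).\tag{2}$$

### C. Saturated Networks

A *jump* of $g\in\mathbb R^n$ is an index $i$ with $g_i\ne g_{i+1}$. Let $\mathrm{step}_{k,n}$ be the minimum of $\frac1n\sum_i(S_i-g_i)^2$ over all $g$ with at most $k$ jumps, each at an index with $T_i<T_{i+1}$. Sending the slopes $a_j$ to infinity gives

$$\mathrm{mmse}_{k,n}\le\mathrm{step}_{k,n}.\tag{3}$$

Our upper bounds for real $T$ hold for the larger quantity $\mathrm{step}_{k,n}$. Dynamic programming computes it exactly in $O(kn^2)$ operations [12].

### D. Probabilistic and Geometric Tools

Besides the Hoeffding and Berry–Esseen inequalities, we use the following results.

* **Bernstein** [13]. If $X_i$ are i.i.d. with mean zero, variance at most $v$, and $X_i\le b$, then their mean exceeds $\sqrt{2vt/n}+bt/(3n)$ with probability at most $e^{-t}$.
* **Chernoff** [13]. A sum of independent indicators with mean at least $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.
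* **Slud** [14]. If $X\sim\mathrm{Bin}(n,p)$, $p\le1/4$, and $b\in[np,n]$ is an integer, then $\mathbb P(X\ge b)\ge\mathbb P\big(Z\ge(b-np)/\sqrt{np(1-p)}\big)$, where $Z\sim\mathcal N(0,1)$.
* **Kearns–Saul** (see [15]). If $X$ is Bernoulli with mean $0<p<1/2$, then $\log\mathbb Ee^{\lambda(X-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}$ for all real $\lambda$.

A set is *definable* if it is described by a first-order formula in $+,\times,<,\exp$ and real constants. By Wilkie's theorem [16], definable subsets of $\mathbb R$ are finite unions of points and intervals. We use the following consequences [17, Chs. 3–4].

* Projections do not increase dimension, and a definable set with finite fibers over $\mathbb R^D$ has dimension at most $D$.
* The boundary of a definable subset of $\mathbb R^p$ has dimension less than $p$.
* A definable subset of $\mathbb R^p$ of dimension less than $p$ is a finite union of definable cells. Each cell either projects to a set of dimension less than $p-1$ in the first $p-1$ coordinates, or is the graph of a continuous function on an open definable subset of $\mathbb R^{p-1}$.

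## III. An Explicit Lower Bound for the MMSE

The next theorem needs no density, smoothness or compact support. It depends on $\eta$ only through

$$V_n:=\sum_{i<n}|\eta_{i+1}-\eta_i|,$$

which is at most the total variation of $\eta$.

**Theorem 1.** *With probability at least $1-\delta$, for all $k\ge1$,*

$$\mathrm{mmse}_{k,n}\le\mathrm{step}_{k,n}\le m+\sqrt{\frac{2\ell}n}+\frac{4\ell}{3n}+\frac{V_n^2}{3k^2}.\tag{4}$$

*If $T$ has no atoms then, with the same probability, for all $1\le j\le k$,*

$$\mathrm{step}_{k,n}\le\left[m+\sqrt{\frac{2\ell}n}+\frac{4\ell}{3n}+\frac{V_n^2}{3j^2}-\frac1n\Big\lfloor\frac{k-j}2\Big\rfloor\right]_+.\tag{5}$$

The proof rests on two deterministic lemmas. The first combines dithered quantization [18] with Maurey's averaging argument, as used in [4].

**Lemma 1.** *Let $s,x\in\mathbb R^n$, $v=\sum_i|x_{i+1}-x_i|$ and $j\ge1$. There is $g\in\mathbb R^n$ with at most $j$ jumps, all of them jumps of $x$, such that*

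$$\|s-g\|^2\le\|s-x\|^2+\frac{nv^2}{3j^2}.$$

*Proof.* If $v=0$, take $g=x$. Otherwise write $x_i=x_1+u_i-w_i$, where $u$ and $w$ accumulate the positive and negative parts of the increments. Thus $u_1=w_1=0$ and $u_n+w_n=v$. Let $\Delta=v/j$, let $U$ be uniform on $[0,1)$, and set

$$q(y)=\Delta\big(\lfloor y/\Delta+U\rfloor-U+\tfrac12\big),\qquad g_i=x_1+q(u_i)+q(-w_i).$$

The number of jumps of $g$ is at most $(q(u_n)-q(-w_n))/\Delta=j$. For each $y$, the error $q(y)-y$ is uniform on $[-\Delta/2,\Delta/2]$. Hence $\mathbb Eg_i=x_i$ and $\mathrm{Var}(g_i)\le\Delta^2/3$. The inequality therefore holds on average over $U$, and so for some value of $U$. □

**Lemma 2.** *If the $T_i$ are distinct, then $\mathrm{step}_{j+2,n}\le[\mathrm{step}_{j,n}-1/n]_+$.*

*Proof.* An optimal $g$ equals the average label on each maximal stretch where it is constant. If its loss is positive, some stretch contains both labels, so $|S_i-g_i|\ge1$ for some $i$. Replacing $g_i$ by $S_i$ adds at most two jumps. □

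*Proof of Theorem 1.* With $w=1-\eta(T)^2$, direct calculation gives $\mathbb E[W^2|T]=4w-3w^2$. By Jensen's inequality,

$$\mathrm{Var}(W)\le4m(1-m)\le1.\tag{6}$$

Since $0\le W\le4$, Bernstein's inequality gives $\overline W\le m+\sqrt{2\ell/n}+4\ell/(3n)$ with probability at least $1-\delta$. By Lemma 1, every sample satisfies

$$\mathrm{step}_{j,n}\le\overline W+\frac{V_n^2}{3j^2}.\tag{7}$$

Together with (3), this proves (4). Repeated use of Lemma 2 gives (5). □

By (2), the correction in (4) is smaller than that in (1) whenever $\ell\le n$. For $\ell>n$ both exceed one and are vacuous.

The same two steps improve the multivariate bound of [2, Theorem 1], whose correction is $2(1+B)^2\sqrt{2\ell/n}+4B^2/k+8B/\sqrt k$. In the next statement only, the neurons are $\tanh(a_j\cdot t+b_j)$ with $a_j\in\mathbb R^d$.

**Proposition 1.** *Let $S\in[-1,1]$, and let $T$ take values in a bounded set $K\subset\mathbb R^d$ containing $0$. Assume that $\eta(t)=\eta(0)+\int(e^{\mathrm i\omega\cdot t}-1)F(\mathrm d\omega)$ on $K$, where $\int\sup_{t\in K}|\omega\cdot t|\,|F|(\mathrm d\omega)\le B$. With probability at least $1-\delta$, for all $1\le j\le k$,*

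$$\mathrm{mmse}_{k,n}\le m+2\sqrt{2\ell/n}+4B^2/j.$$

*If $T$ has a density, the right side may be multiplied by $[1-d\lfloor(k-j)/2\rfloor/n]_+$.*

*Proof.* By [4, Theorem 2], for every probability measure on $K$, the function $\eta-\eta(0)$ lies in the $L^2$-closed convex hull of the functions $\gamma(1+\tanh(a\cdot t+b))/2$ with $|\gamma|\le2B$. Apply this to the empirical measure, and average $j$ independent draws from an approximating convex combination. At each point, the average is unbiased for that combination and has variance at most $4B^2/j$. Hence $\mathrm{mmse}_{j,n}\le\overline W+4B^2/j$, and Hoeffding's inequality gives the first claim.

For the second we adapt Baum's construction [19]. Almost surely, any set of at most $d$ sample points is affinely independent, and some affine function $\psi$ vanishes on it and at no other sample point. For affine $A$, as $\lambda\to\infty$,

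$$\gamma\,[\tanh(A+\lambda\psi)-\tanh(\lambda\psi)]$$

tends to $\gamma\tanh A$ on this set and to zero on the rest of the sample. Two neurons can thus cancel any $d$ residuals in the limit. Use the remaining $k-j$ neurons to cancel the largest ones. □

## IV. The Optimal Correction

For $x>0$, define

$$G(x):=\frac xn\log\Big(e+\frac nx\Big),\qquad\Phi(x):=\Big[\min\Big\{\frac Vx,1\Big\}^2-\frac xn\Big]_++\Big[\sqrt{\frac\ell n}-G(x)\Big]_+.$$

The function $G$ is increasing, so $\Phi$ is nonincreasing. We shall use the elementary bounds

$$G(x/A)\le\frac{1+\log A}{A}\,G(x)\quad(A\ge1),\qquad G(x)\le2\sqrt{x/n}\quad(x\le n).\tag{8}$$

The following theorem is our main result.

**Theorem 2.** *There is a universal constant $A$ such that, for all $k,n\ge1$, $V\ge0$ and $e^{-n}\le\delta\le1/4$,*

$$A^{-1}\,\Phi(Ak)\ \le\ \epsilon^*(\mathcal P(V))\ \le\ A\,\Phi(k/A).\tag{9}$$

*The upper bound also holds with $\mathrm{step}_{k,n}$ in place of $\mathrm{mmse}_{k,n}$. The lower bound holds already for the laws in $\mathcal P(V)$ that satisfy the hypotheses of [1, Theorem 1].*

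### A. Proof of the Upper Bound

Lemma 2 gains $1/n$ for each pair of neurons. To gain a further logarithm we fit runs of equal labels, which are plentiful for the same reason as in the Erdős–Rényi law [20].

If $k\ge n$, then $\mathrm{step}_{k,n}=0$. If $k<n$ and $V>k$, then $\mathrm{step}_{k,n}\le1\le2\Phi(k/2)$. So assume $V\le k<n$, and put $y=n/k$ and $L=\log(e+y)$. We claim that, with probability at least $1-\delta$,

$$\mathrm{step}_{k,n}\le\left[m+C\Big(\frac{V^2}{k^2}+\sqrt{\frac{m\ell}n}+\frac\ell n\Big)-c\,\frac kn\big(1+\sqrt m\,L\big)\right]_+.\tag{10}$$

By (6) and Bernstein's inequality, outside an event of probability $\delta/2$,

$$\overline W\le m+C\big(\sqrt{m\ell/n}+\ell/n\big).\tag{11}$$

If $k\le8\ell$, then (8) gives $\frac kn(1+\sqrt mL)\le8\ell/n+2\sqrt{8m\ell/n}$. In this case (10) follows from (7) and (11).

Let $k>8\ell$. Put $j=\lceil k/2\rceil$ and $u=\lfloor k/8\rfloor\ge k/16$, so that $j+4u\le k$. Fix a large universal constant $y_0$. If $y<y_0$ or $m<L^{-2}$, then $\sqrt mL$ is bounded by a universal constant, and (10) follows from (7), (11) and $u$ applications of Lemma 2.

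It remains to treat $y\ge y_0$ and $m\ge L^{-2}$. Cut the ordered sample into blocks of $\rho=\lceil\sqrt mL/6\rceil\le L$ consecutive indices, leaving a remainder of fewer than $\rho$ indices. Call a block *good* if it contains an index with $1-\eta_i^2\ge m/2$ and its values $\eta_i$ differ by at most $m/8$.

We have $\mathbb P(1-\eta(T)^2\ge m/2)\ge m/2$. By Chernoff's bound, at least $nm/4$ indices satisfy $1-\eta_i^2\ge m/2$, except with probability $e^{-nm/16}\le e^{-k}$. At most $8V/m\le8kL^2$ blocks violate the second condition. The number of good blocks is then at least

$$\frac{nm}{4\rho}-1-8kL^2\ge\frac{ky}{8L^3}.$$

Condition on the $T_i$. Throughout a good block $1-\eta_i^2\ge m/4$, so each label value has probability at least $m/16$. For each good block, choose $s\in\{\pm1\}$ with $s\eta_i\le0$ at its first index. Then $(s-\eta_i)^2\ge1/2$ throughout the block. Call the block a *run* if all its labels equal $s$.

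Good blocks are runs independently, each with probability at least $(m/16)^\rho$. Since $\sqrt m\log(16/m)\le\log16$ on $(0,1]$,

$$\rho\log\frac{16}m\le\frac{\log16}6L+\log(16L^2)\le\frac12\log y$$

for $y\ge y_0$. The expected number of runs is thus at least $k\sqrt y/(8L^3)\ge8k$. There are at least $u$ runs except with probability $e^{-k}$. The two Chernoff exceptions have total probability at most $2e^{-k}\le\delta/2$.

Delete $u$ runs and apply Lemma 1 to the remaining subsequence, whose variation is at most $V$. Reinsert the runs and fit each of them exactly, which adds at most $2u$ jumps. This gives

$$\mathrm{step}_{j+2u,n}\le\overline W+\frac{V^2}{3j^2}-\frac{u\rho}{2n}.$$

Now (11) and $u$ applications of Lemma 2 prove (10).

Since $m\le1$, (10) bounds $\mathrm{step}_{k,n}-m$ by

$$\Big[\frac{CV^2}{k^2}-\frac{ck}{2n}\Big]_++\Big[\frac{C\ell}n-\frac{ck}{2n}\Big]_++\Big[C\sqrt{\frac\ell n}-cG(k)\Big]_+.$$

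We have $[a-b]_+\le2\sqrt a\,[\sqrt a-\sqrt b]_+$, $\ell\le n$ and $\sqrt{k/n}\ge G(k)/2$. Hence the second term is bounded by a term of the same form as the third. By (8), the sum is at most $A\Phi(k/A)$ for large $A$. □

### B. Inputs on Which Networks Reduce to Step Functions

For the converse we need to reverse (3). We do so by spacing the inputs very unevenly. The next lemma is a form of a principle familiar in model theory: rapidly increasing tuples avoid every thin definable set.

**Lemma 3.** *Let $Y\subset\mathbb R^p$ be definable with $\dim Y<p$. There are $x_0\in\mathbb R$ and a continuous increasing function $f$ with $f(x)\ge x+1$ such that $Y$ contains no tuple with $z_1\ge x_0$ and $z_{i+1}\ge f(z_i)$ for all $i<p$.*

*Proof.* For $p=1$ the set $Y$ is finite. For $p>1$, decompose $Y$ into cells as in Section II-D. Let $Y'\subset\mathbb R^{p-1}$ be the union of the lower-dimensional projections and the boundaries of the open domains of the graphs. Then $\dim Y'<p-1$, and induction gives $x_0$ and $f$ for $Y'$.

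The $(p-1)$-tuples that satisfy the growth conditions and $z_{p-1}\le x$ form a compact set disjoint from $Y'$. Its intersection with each open domain is therefore compact. So the finitely many functions defining the graphs have a finite upper bound there, which we may take nondecreasing in $x$. Replace $f$ by a larger continuous increasing function that strictly exceeds this bound. □

**Proposition 2.** *For every $k\ge1$ and $\tau>0$ there are $x_0<x_1<\cdots$ with the following property, where $I_i=[x_{i-1},x_i]$. If all sample points lie in $\bigcup_iI_i$ and each $I_i\cup I_{i+1}$ contains at most one of them, then for all labels*

$$\mathrm{mmse}_{k,n}\ge\mathrm{step}_{6k+2,n}-\tau.\tag{12}$$

*Proof.* Let $\Lambda\subset[-1,1]$ be a finite set containing $\pm1$, with gaps at most $\tau/4$. Let $Q(y)$ be the largest element of $\Lambda$ not exceeding $\max\{y,-1\}$. Then $(s-y)^2\ge(s-Q(y))^2-\tau$ for $s=\pm1$ and all real $y$. It suffices to show that $(Q(h(T_i)))_i$ has at most $6k+2$ jumps for every nonconstant $h\in\mathcal H_k$.

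The set $Z_h=h^{-1}(\Lambda)$ is discrete by analyticity and is definable, so it is finite. Let $D=3k+1$ be the number of parameters, and let $Y\subset\mathbb R^{D+1}$ be the union of the sets $Z_h^{D+1}$ over nonconstant $h$. It is a projection of a definable set with finite fibers over $\mathbb R^D$, so $\dim Y\le D$. Apply Lemma 3 and set $x_{i+1}=f(x_i)$.

If $z\in I_i$ and $z'\in I_{i'}$ with $i'\ge i+2$, then $z'\ge f(z)$. Hence $Z_h$ cannot meet $D+1$ pairwise nonadjacent intervals. Proceeding from left to right, we can therefore cover $Z_h\cap[x_0,\infty)$ by at most $D$ sets of the form $I_i\cup I_{i+1}$. Each contains at most one sample point, so it meets at most two of the segments $[T_l,T_{l+1}]$. On every other segment $Q\circ h$ is constant. There are thus at most $2D$ jumps. □

We use Proposition 2 through the following *spread law*: pick one of $I_1,\dots,I_N$ uniformly, and draw $T$ uniformly from its middle third. Then (12) fails with probability at most $2n^2/N$, and $N$ may be as large as we like. If $\eta>-1$ is constant on each middle third and both labels occur, then $f_-/f_+$ is locally constant on the compact support. The hypotheses of [1, Theorem 1] are then satisfied.

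Overfitting by step functions is controlled by a standard projection argument (cf. [21]).

**Lemma 4.** *Let $2\le J<n$. Assume that, given the $T_i$, the variables $\xi_i=S_i-\eta_i$ satisfy $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2s^2/2}$ for all $\lambda$; this always holds with $s=1$. Let $D_J$ be the minimum of $\frac1n\sum_i(g_i-\eta_i)^2$ over $g$ with at most $J$ jumps. With probability at least $1-e^{-t}$,*

$$\mathrm{step}_{J,n}\ge\overline W+\frac{D_J}2-\frac{16s^2}n\Big(J\log\frac{en}J+t\Big).\tag{13}$$

*Proof.* Condition on the $T_i$. The vector $w=g-(\eta_i)_i$ lies in one of at most $(en/J)^J$ fixed subspaces of dimension at most $J+2$. Let $\Pi$ be the orthogonal projection onto one of them, and let $\zeta$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{\|\Pi\xi\|^2/(4s^2)}=\mathbb Ee^{\langle\Pi\zeta,\xi\rangle/(\sqrt2s)}\le\mathbb Ee^{\|\Pi\zeta\|^2/4}\le2^{(J+2)/2}\le e^J.$$

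By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ all these projections satisfy $\|\Pi\xi\|^2\le8s^2(J\log(en/J)+t)$. Finally, $\|\xi-w\|^2\ge\|\xi\|^2+\frac12\|w\|^2-2\|\Pi\xi\|^2$ for $w$ in the range of $\Pi$. □

### C. Proof of the Lower Bound

Put $J=6k+2\le8k$. Give $T$ the spread law, with $2n^2/N\le\delta/8$ and $\tau$ as small as needed. We show that each of the two terms of $\Phi(Ak)$ is at most $C\epsilon^*$ when $A$ is large.

*The fluctuation term.* Fix a small universal constant $c_0$, and first suppose that

$$\ell\le c_0n,\qquad G(k)\le c_0\sqrt{\ell/n}.\tag{14}$$

Then $k\le c_0\sqrt{n\ell}$, so $\sqrt{n\ell}\ge100$ and $J<n$. Take $\eta\equiv1/2$. Then $\overline W-m=2(X/n-1/4)$ with $X\sim\mathrm{Bin}(n,1/4)$. Slud's inequality with $b=\lceil n/4+\sqrt{n\ell}/20\rceil$ gives

$$\mathbb P\Big(\overline W-m\ge\tfrac1{10}\sqrt{\ell/n}\Big)\ge\mathbb P\big(Z\ge\sqrt\ell/7\big)\ge\tfrac32\delta.$$

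The last inequality holds at $\ell=\log4$, and persists for larger $\ell$ because the Gaussian hazard rate at $z\ge0$ is at most $z+1$.

Apply Lemma 4 with $s=1$ and $t=\ell+2\le3\ell$. It fails with probability less than $\delta/7$, and the term subtracted in (13) is at most

$$128\,G(k)+48\ell/n\le\tfrac1{20}\sqrt{\ell/n}.$$

Together with (12), this shows that $\mathrm{mmse}_{k,n}-m\ge\frac1{40}\sqrt{\ell/n}$ with probability greater than $\delta$. So $\epsilon^*\ge\frac1{40}\sqrt{\ell/n}$ under (14).

Now suppose only that the second term of $\Phi(Ak)$ is positive. Then $G(Ak)<\sqrt{\ell/n}\le1$, so $n>A$. Put $\ell'=\min\{\ell,c_0n\}\ge c_0\ell$. For large $A$ we have $\ell'\ge\log4$, and (8) shows that (14) holds with $\ell'$ in place of $\ell$. Since $\epsilon^*$ is nondecreasing in $\ell$, we obtain $\epsilon^*\ge\frac1{40}\sqrt{c_0\ell/n}$.

*The approximation term.* Here we make one label rare, which offsets the logarithm in (13). Let

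$$p=\min\Big\{\frac V{16J},\frac14\Big\},\qquad v=\min\Big\{\frac V{Ak},1\Big\},\qquad a=\frac{np^2}J.$$

Suppose that $A\ge128$ and that the first term of $\Phi(Ak)$ is positive. Then $p\ge v/4$ and $v^2>Ak/n$, so $a>A/128$. In particular $n\ge16aJ>J$.

Take $N$ to be a multiple of $M=8J$, and split $I_1,\dots,I_N$ into $M$ consecutive groups of equal size. Set $\eta=1$ on odd groups and $\eta=1-2p$ on even groups. The variation is at most $2pM\le V$. We bound the three terms of (13) in turn.

First, $\mathrm{Var}(W)\ge\mathbb E[4\eta(T)^2(1-\eta(T)^2)]\ge3p/2$. By the Berry–Esseen inequality, $\mathbb P(\overline W\ge m)\ge\frac12-C/\sqrt{np}$, which is at least $0.45$ for large $A$.

Second, call a group *deficient* if it receives fewer than $n/(2M)$ points. By Chebyshev's inequality this has probability at most $4M/n$. By Markov's inequality, fewer than $J$ groups are deficient except with probability $256J/n\le16/a$. Arrange the groups in $4J$ consecutive pairs. For any $g$ with at most $J$ jumps, at least $2J$ pairs then contain neither a jump nor a deficient group. Each such pair contributes at least $np^2/M$ to $\sum_i(g_i-\eta_i)^2$. Hence $D_J\ge p^2/4$.

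Third, $(1-p)/p\ge p^{-1/2}$, so the Kearns–Saul inequality allows $s^2=4/\log(1/p)$. With $t=4\le J$, the term subtracted in (13) is at most

$$\frac{64p^2}{a}\cdot\frac{2+\log a+2\log(1/p)}{\log(1/p)}\le\frac{64(4+\log a)}a\,p^2.$$

For large $A$, these bounds and (12) give $\mathrm{mmse}_{k,n}-m\ge p^2/16$ with probability at least

$$0.45-16/a-e^{-4}-1/32>1/4\ge\delta.$$

Therefore $\epsilon^*\ge v^2/256$, which completes the proof of Theorem 2. □

### D. The Critical Width and the Barron Class

Theorem 2 locates the width at which the training loss becomes a lower confidence bound by itself. Below that width, the same tools give the exact leading constant, also for the family considered in [1].

**Corollary 1.** *(a) For $e^{-n}\le\delta\le1/4$, let*

$$k^*=\min\{n,(V^2n)^{1/3}\}+\frac{\sqrt{n\ell}}{\log(e+n/\ell)}.$$

*Then $\epsilon^*(\mathcal P(V))=0$ if $k\ge Ck^*$, and $\epsilon^*(\mathcal P(V))>0$ if $k\le ck^*$.*

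*(b) Fix $B>0$ and $\delta\le1/4$. Let $\mathcal Q$ be $\mathcal B(B)$ or $\mathcal P(B)$, and define $z_\delta$ by $\mathbb P(Z>z_\delta)=\delta$. If $k/n^{1/4}\to\infty$ and $k\log n/\sqrt n\to0$, then*

$$\sqrt n\,\epsilon^*(\mathcal Q)\to z_\delta.$$

*If $k\ge C\sqrt{n\ell}/\log n$, then $\epsilon^*(\mathcal Q)=0$ for all large $n$.*

*Proof.* The first term of $\Phi(x)$ vanishes exactly when $x\ge\min\{n,(V^2n)^{1/3}\}$. At $x=\sqrt{n\ell}/\log(e+n/\ell)$, the value $G(x)$ is within universal factors of $\sqrt{\ell/n}$. So (a) follows from (8) and (9). The last claim of (b) follows from (a) and (2).

For the limit, (7) gives $\mathrm{mmse}_{k,n}\le\overline W+o(n^{-1/2})$ uniformly on $\mathcal P(B)$. Fix $z>z_\delta$. For large $n$ we have $\mathbb P(\sqrt n(\overline W-m)>z)\le\delta$ for every law. This follows from Chebyshev's inequality when $\mathrm{Var}(W)\le\delta z^2$, and from (6) and the Berry–Esseen inequality otherwise. Hence $\limsup\sqrt n\,\epsilon^*\le z_\delta$.

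Conversely, take $\eta\equiv2^{-1/2}$, so that $\mathrm{Var}(W)=1$, and use the spread law with $\tau=1/n$ and $N=n^3$. This law lies in $\mathcal B(B)$, since dilating a smooth cutoff makes its Barron constant arbitrarily small. By (12), and (13) with $t=\log n$, we have $\mathrm{mmse}_{k,n}\ge\overline W-o(n^{-1/2})$ with probability tending to one. The central limit theorem gives $\liminf\sqrt n\,\epsilon^*\ge z_\delta$. □

The uncorrected bound remains informative. Let $k\log n/\sqrt n\to\infty$ and $k/n\to0$. For every law in $\bigcup_V\mathcal P(V)$, Theorem 2 gives $\mathbb P(\mathrm{step}_{k,n}\le m)\to1$, and Lemma 4 then gives $\mathrm{step}_{k,n}\to m$ in probability. This choice of $k$ requires no knowledge of $V$ or $C_\eta$.

The laws used for the approximation term in Section IV-C have small variation but possibly large Barron constant. Within $\mathcal B(B)$, we can show that the term $B^2/k^2$ is nearly optimal when the output weights are bounded.

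**Proposition 3.** *Let $0<B\le k$ and $\Gamma\ge1$. There is a law in $\mathcal B(B)$ under which every $h\in\mathcal H_k$ with $\sum_{j\ge1}|c_j|\le\Gamma$ satisfies*

$$\mathbb E[(S-h(T))^2]-m\ge\frac{cB^2}{k^2\log^2(e+k\Gamma/B)}.$$

*Proof.* Let $T$ be uniform on $[0,1]$ and let $\eta(t)=\alpha\sin(24\pi kqt)$, where $\alpha=\kappa B/(kq)$ and $q=\lceil C\log(e+k\Gamma/B)\rceil$. Multiplying $\eta$ by a fixed smooth cutoff shows that the law lies in $\mathcal B(B)$ for a small universal $\kappa\le1/2$. Choose $C$ so that $3\Gamma2^{-q}\le\alpha/8$.

Split $[0,1]$ into $6k$ intervals of length $w$. Around the midpoint of each, draw the complex disc of radius $w$. If $|a_j|w\le1$, then $|\mathrm{Im}(a_jz+b_j)|\le1$ on every disc. If $|a_j|w>1$, then $|\mathrm{Re}(a_jz+b_j)|\ge1/2$ on all but at most three discs. In either situation the neuron is analytic and bounded by $3$. By Cauchy's estimates, on each of at least $3k$ intervals, $h$ is within $3\Gamma2^{-q}$ of a real polynomial $P$ of degree at most $q$.

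Such an interval contains $2q$ periods of $\eta$, and on at least $q$ of them $P$ does not change sign. So the integral of $(\eta-P)^2$ over the interval is at least $\alpha^2w/8$, and that of $(\eta-h)^2$ is at least $\alpha^2w/25$. Summing gives $\mathbb E[(\eta(T)-h(T))^2]\ge\alpha^2/50$. □

These networks have uniformly bounded variation, so their least empirical loss converges to their least expected loss as $n\to\infty$. The networks used in (3) need only $\Gamma=k$. Thus, for fixed $B$ and output weights of polynomial size in $k$, the last term of (4) is optimal on $\mathcal B(B)$ up to a factor $\log^2k$.

## V. MMSE Bounds under Additive Gaussian Post-Processing

Let $T^\sigma=T+\sigma Z$, with $Z\sim\mathcal N(0,1)$ independent of $(S,T)$. The estimate of the Barron constant in [1, Theorem 3] involves integrals of the unknown densities, which are bounded there under a margin assumption. The variation can be bounded with no such information.

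**Corollary 2.** *Assume $|T|\le r$. Compute $\mathrm{step}_{k,n}$ from a sample of $(S,T^\sigma)$, and let $R=\max_iT_i^\sigma-\min_iT_i^\sigma$. With probability at least $1-\delta$, for all $k\ge1$,*

$$\mathrm{mmse}(S|T^\sigma)\ge\mathrm{step}_{k,n}-\sqrt{\frac{2\ell}n}-\frac{4\ell}{3n}-\frac{2rR}{3\sigma^2k^2}.$$

*Proof.* Let $\eta^\sigma(t)=\mathbb E[S|T^\sigma=t]$ and $\mu(t)=\mathbb E[T|T^\sigma=t]$. Differentiating Bayes' formula gives

$$(\eta^\sigma)'(t)=\sigma^{-2}\,\mathrm{Cov}(S,T\,|\,T^\sigma=t),\qquad\mu'(t)=\sigma^{-2}\,\mathrm{Var}(T\,|\,T^\sigma=t),$$

the second being the identity of Hatsell and Nolte [22]. Since $|S|=1$, we obtain $|(\eta^\sigma)'|^2\le\mu'/\sigma^2$. As $|\mu|\le r$, it follows that $\int_{\mathbb R}|(\eta^\sigma)'|^2\le2r/\sigma^2$. The Cauchy–Schwarz inequality gives $V_n^2\le2rR/\sigma^2$, and (4) completes the proof. □

Every quantity on the right side is known to the auditor, and the released data need not be truncated.

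## VI. Conclusion

We determined, up to universal constants, the smallest correction that turns the training loss of a two-layer tanh network into a lower confidence bound for the MMSE under a total variation constraint. Overfitting cancels the approximation error and the sampling error at two different widths, and beyond both no correction is needed. For the Barron family of [1] with fixed $B$, the critical width has order $\sqrt n/\log n$, and for widths well between $n^{1/4}$ and this value the optimal correction is asymptotic to $z_\delta/\sqrt n$.

Two questions remain open. We do not know whether the term $B^2/k^2$ is optimal on $\mathcal B(B)$ when the output weights are unrestricted, and we have no converse to the multivariate bound of Proposition 1.
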